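# Converses for the Non-Commuting Binary Doubly Dirty MAC: Exact Capacity Regions in Explicit Ranges of Angle and Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padakandla introduced a qubit multiple access channel with distributed states, whose outputs lie in two bases at an angle $\theta$. He derived an inner bound from union coset codes and asked for the capacity region under equal Hamming costs $\tau$. We prove that his inner bound is the capacity region in an explicit range of small angles, which contains every pair with $1000\sin^2\theta\le\tau\le\frac12$. We also determine the capacity region for $\sin\theta\le\frac13$ when both costs are at least $\frac12$, and for $\cos\theta\le\frac13$ at all costs. At $\theta=\pi/8$, with costs at least $\frac12$, his sum rate cannot be improved by more than $0.0022$ bit. The converses use an entropy inequality in which the reference state depends on the codeword.

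## I. Introduction

Two senders share a channel with a qubit output. Each knows its own sequence of binary states in advance, and the receiver knows neither. The sum of the states selects one of two bases, and the sum of the inputs selects a vector of that basis. This is the central example in Padakandla's study [1] of the classical-quantum (CQ) multiple access channel with states at the senders (QMSTx). He shows that union coset codes (UCC) achieve a sum rate $F(\tau)$, recalled in (1) below, and leaves its optimality open. We ask how far this rate can be improved.

We have three reasons for taking up the question.

First, it has an exact answer on a two-dimensional set of parameters. For equal costs and small angles, no code exceeds $F(\tau)$ (Thm. 1). The theorem covers all $\tau\in[1000\sin^2\theta,\frac12]$. The order $\sin^2\theta$ of this threshold cannot be lowered (Remark 1).

Second, the optimal strategy changes with the angle. If $\sin\theta\le\frac13$ and both costs are at least $\frac12$, it is optimal to cancel the states (Thm. 2). If $\cos\theta\le\frac13$, it is optimal at every cost to ignore them (Thm. 3).

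Third, the usual converse for channels with states places past outputs in an auxiliary random variable, and here those outputs are quantum. We use no auxiliary variable. Lemma 1 bounds the output entropy through a sum over pairs of codewords, and a convolution inequality (Prop. 2) bounds that sum for two independent senders.

We do not settle all angles and costs. In particular, at the angle $\theta=\pi/8$ plotted in [1], we prove only that the gap is below $0.0022$ bit when both costs are at least $\frac12$.

Sec. III explains the main idea. Sec. IV treats small angles under a cost constraint, and Sec. V treats large costs and large angles. Two supporting propositions are proved in the appendices.

The subject goes back to Gel'fand and Pinsker [2]. Philosof and Zamir [3] solved the classical case $\theta=0$ of our channel, and [4], [5] give structured inner bounds for general classical channels. For one sender and a quantum output, Boche, Cai and Nötzel [6] give a regularized capacity formula, and Dupuis [7] treats entanglement assistance. Bernard and Padakandla [8] evaluate the single-letter inner bound for one sender and two bases at angle $\pi/4$. We know of no earlier matching converse for the channel of [1] at any $\theta\in(0,\pi/2)$.

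Complex interpolation has been used to prove entropy inequalities by Beigi [9], Wilde [10], and Sutter, Berta and Tomamichel [11]. Lemma 1 follows their method. Hirche and Reeb [12] bound the entropy of a mixture through the order-two sandwiched divergence. The operator norm of mixtures like those in Prop. 4 is bounded in [13].

## II. Preliminaries and Problem Statement

Logarithms are natural. We write $\bar u=1-u$ and $u*u'=u\bar u'+\bar uu'$. The binary entropy is $h$, and $\tilde h(u)=h(\frac{1+u}2)$. The von Neumann entropy is $H$.

**Example 1** ([1, Ex. 1]). Fix $\theta\in(0,\pi/2)$. The states $S_1,S_2$ are independent uniform bits, IID in time. Sender $j$ inputs a bit $x_j$ at cost $x_j$. Put
$$v_j=x_j\oplus s_j,\qquad v=v_1\oplus v_2,\qquad x=x_1\oplus x_2 .$$
The receiver obtains the pure state $\psi_{vx}$, where
$$\psi_{00}=\binom10,\quad \psi_{01}=\binom{\cos\theta}{\sin\theta},\quad \psi_{10}=\binom{-\sin\theta}{\cos\theta},\quad \psi_{11}=\binom01 .$$

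**Definition 1.** A code of length $n$ has encoders $X_j^n=e_j(M_j,S_j^n)$, with independent uniform messages, and a decoding POVM on the output $Y^n$. The capacity region $\mathscr C(\tau_1,\tau_2)$ is the closure of the set of rate pairs of code sequences with vanishing average error and $\limsup\frac1n\sum_i\mathbb EX_{ji}\le\tau_j$.

Define
$$\chi(u)=\tilde h\big((1-2u)\sin\theta\big),\qquad \varphi(u)=\tilde h\Big(\sqrt{1-4u\bar u\sin^2\theta}\Big),\qquad \alpha=\chi-\varphi .$$
Here $\varphi(u)$ is the entropy of $\bar u\,\psi_{v0}\psi_{v0}^\dagger+u\,\psi_{v1}\psi_{v1}^\dagger$, for either $v$. Both $\chi$ and $\varphi$ are concave. The sum rate of [1] is
$$F(\tau)=\alpha(\tau*\tau)-\log2+h(\tau).\tag{1}$$

The reflection $U=\begin{pmatrix}-\sin\theta&\cos\theta\\ \cos\theta&\sin\theta\end{pmatrix}$ satisfies
$$U\psi_{0x}=\psi_{1x},\qquad \langle\psi_{vx},U\psi_{vx}\rangle=-(-1)^x\sin\theta.\tag{2}$$
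Measuring $U$ does not decrease entropy. Hence, whatever the joint law of $(V,X)$,
$$H(Y)\le\chi(\Pr[X=1]).\tag{3}$$

## III. Role of Codeword-Dependent Reference States

### A. What a converse must capture

By Fano's inequality and the Holevo bound,
$$n(R_1+R_2)\le H(Y^n)-H(Y^n|M_1M_2)+o(n).\tag{4}$$
The first term is handled by (3). The task is to bound the second from below.

The following picture motivates the proof. For a good coset code, the output given the messages is a mixture of almost orthogonal product states, one for each possible sum codeword $v^n$. Each of them has entropy about $n\varphi(\tau*\tau)$. This suggests comparing each component with its own reference state. It also shows that the independence of the senders must be used, since it produces the parameter $\tau*\tau$.

### B. An entropy inequality

We use Stein's interpolation theorem [11, Thm. 3.1] in the following form. Let $A(z)$ be a matrix function that is bounded and continuous on $0\le\operatorname{Re}z\le1$ and holomorphic inside. For $0<u<1$ and $\frac1q=\frac{1-u}2+\frac u4$, the Schatten norms satisfy
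$$\|A(u)\|_q\le\sup_y\|A(\mathrm iy)\|_2^{1-u}\ \sup_y\|A(1+\mathrm iy)\|_4^{u}.$$

**Lemma 1.** *Let $\rho=\sum_a\pi_a\rho_a$ be a finite mixture of density matrices, and let the $K_a$ be Hermitian. Put*
$$\rho_a^y=e^{(1+\mathrm iy)K_a/4}\rho_a\,e^{(1-\mathrm iy)K_a/4},\qquad Z=\sup_{y\in\mathbb R}\sum_{a,b}\pi_a\pi_b\operatorname{tr}(\rho_a^y\rho_b^y).$$
*Then*
$$H(\rho)\ge\sum_a\pi_a\operatorname{tr}(\rho_aK_a)-\log Z .$$

*Proof.* Let $A(z)$ be the block row with blocks $\sqrt{\pi_a}\,e^{zK_a/4}\rho_a^{1/2}$. Then $\|A(\mathrm iy)\|_2=1$ and $\|A(1+\mathrm iy)\|_4^4\le Z$. Therefore $\log\|A(u)\|_q\le\frac u4\log Z$.

Write $A(u)A(u)^\dagger=c(u)\sigma_u$ with $\operatorname{tr}\sigma_u=1$. In terms of the Rényi entropy of order $q/2>1$,
$$\log\|A(u)\|_q=\tfrac12\log c(u)-\tfrac u4H_{q/2}(\sigma_u).$$
Hence $H(\sigma_u)\ge H_{q/2}(\sigma_u)\ge\frac2u\log c(u)-\log Z$. As $u\downarrow0$, we have $\sigma_u\to\rho$ and $c(u)=1+\frac u2\sum_a\pi_a\operatorname{tr}(\rho_aK_a)+O(u^2)$. ∎

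If all $K_a$ equal $-\log\sigma$, this is the familiar bound of the relative entropy by the order-two sandwiched divergence. We need the freedom to vary $K_a$.

**Corollary 1.** *Let $(\rho_{xs})$ be a CQ channel with finite alphabets and an IID state, and let the $K_{xs}$ be Hermitian. Let $S'$ be an independent copy of $S$. If $X^n$ is any function of $S^n$, then*
$$H(Y^n)\ge\sum_i\mathbb E\operatorname{tr}(\rho_{X_iS_i}K_{X_iS_i})-n\log\sup_y\mathbb E\max_{x,x'}\operatorname{tr}(\rho^y_{xS}\rho^y_{x'S'}).$$

*Proof.* Take $a=s^n$ and $K_a=\sum_iK_{x_is_i}$, with the $i$th term acting on output $i$. Each trace in $Z$ is a product of $n$ nonnegative factors. Bound each factor by its maximum over the inputs, and use the independence of the states. ∎

## IV. Optimality of Union Coset Codes at Small Angles

**Theorem 1.** *Let $0<\tau\le\frac12$ and $\epsilon=\tau*\tau$. Suppose that*
$$\mu:=\frac{\sin\theta}{\sqrt{\epsilon\bar\epsilon}}\le\max\Big\{\frac1{36},\ \frac{\tau}{5\bar\tau^2}\Big\}.\tag{5}$$
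*Then*
$$\mathscr C(\tau,\tau)=\{(R_1,R_2)\in[0,\infty)^2:\ R_1+R_2\le F(\tau)\}.$$

For instance, (5) holds for $\theta\le11.5^\circ$ at $\tau=0.5$, for $\theta\le6.3^\circ$ at $\tau=0.4$, and for $\theta\le2.4^\circ$ at $\tau=0.25$.

*Proof.* Achievability is due to [1] and is recalled in Sec. IV-A. For the converse, we compute the pair overlaps that appear in Lemma 1 (Sec. IV-B) and bound their sum for arbitrary encoders (Sec. IV-C). Sec. IV-D combines these bounds.

### A. Achievability

The following version of the UCC scheme uses the likelihood encoder of [14]. It is valid for every $\theta$.

Fix $0<\tau'<\tau$, and let $p$ be the law of $n$ IID Bernoulli$(\tau')$ bits. Draw a uniform binary $k\times n$ matrix $G$ and independent uniform shifts $\iota_j(m_j)$. Sender $j$ transmits $x_j^n=s_j^n\oplus b_jG\oplus\iota_j(m_j)$, choosing $b_j$ with probability proportional to $p(x_j^n)$.

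Let $\frac kn\log2$ tend to a limit slightly above $\log2-h(\tau')$. Soft covering requires only pairwise independent codewords. It shows that the experiment is within $o(1)$, in total variation, of one in which $b_j$ is uniform and $X_j^n\sim p$, all independently.

In that experiment, the word $(b_1\oplus b_2)G\oplus\iota_1(m_1)\oplus\iota_2(m_2)$ passes through a memoryless CQ channel. Its Holevo information at the uniform input is $\alpha(\tau'*\tau')$. These words are uniform and pairwise independent. By [15], they can be decoded if $\frac kn\log2+R_1+R_2$ stays below $\alpha(\tau'*\tau')$.

Replace inputs of weight above $n\tau$ by zero, which adds $o(1)$ to the error. Then fix all the randomness and let $\tau'\uparrow\tau$.

### B. Reference states and their overlaps

For $y\in\mathbb R$, define
$$\omega_v=\bar\epsilon\,\psi_{v0}\psi_{v0}^\dagger+\epsilon\,\psi_{v1}\psi_{v1}^\dagger,\qquad \phi_{vx}=\omega_v^{-(1+\mathrm iy)/4}\psi_{vx}.$$

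**Proposition 1.** *Assume (5). For all $y$ and all bits $v,x,x'$,*
$$|\langle\phi_{vx},\phi_{vx'}\rangle|^2=1+r(x-\epsilon)(x'-\epsilon),\tag{6}$$
$$|\langle\phi_{0x},\phi_{1x'}\rangle|^2\le\mu\big(|x-\epsilon|+|x'-\epsilon|+\zeta\big)^2,\tag{7}$$
*where $0\le r\le2\mu+\mu^2(1-2\epsilon)^2$ and $\zeta=\frac32(1-2\epsilon)\sqrt{\mu\epsilon\bar\epsilon}$. Moreover, $|\alpha'(\epsilon)|\le\frac1{36}$.*

Appendix A contains the proof.

### C. A convolution inequality for two independent senders

Let $\mathcal A=\{0,1\}^2$, with letters $a=(v,x)$. For $f:\mathcal A^n\to[0,\infty)$, put
$$f^\sharp(s^n)=\sum_{v^n\oplus x^n=s^n}f(v^n,x^n),\qquad \|f\|=\Big(\sum_{s^n}f^\sharp(s^n)^{4/3}\Big)^{3/4}.$$
If $f$ is the law of $(V_j^n,X_j^n)$ given a message, then $f^\sharp$ is uniform. So $\|f\|=2^{-n/4}$ for every encoder.

**Definition 2.** A kernel $J:(\mathcal A^n)^4\to[0,\infty)$ is *contractive* if, for all $f_1,\dots,f_4\ge0$,
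$$\sum_{a_1,\dots,a_4}J(a_1,\dots,a_4)\prod_kf_k(a_k)\le\prod_k\|f_k\|.$$
A kernel $W:\mathcal A^4\to[0,\infty)$ is *admissible* if $J\otimes W$ is contractive for every $n\ge0$ and every contractive $J$.

Convex combinations of admissible kernels are admissible. So are nonnegative kernels that lie pointwise below an admissible one. By induction from $n=0$, every tensor product of admissible kernels is contractive.

For letters $a_k=(v_k,x_k)$, write $(v,x)=a_1\oplus a_2$, $(v',x')=a_3\oplus a_4$ and $E=\mathbf 1\{v=v'\}$. Put $\eta=0.95\tau$. Let $p_k$ be the Bernoulli$(t_k)$ law, where
$$\eta\le t_k\le\tau+\tau\bar\tau/10\qquad(k=1,\dots,4).\tag{8}$$
Then $t_k\le1.1\tau$, $t_k\le0.525$, and $p_k(0),p_k(1)\le1-\eta$. Define
$$\Pi=\prod_{k=1}^4p_k(x_k)^{1/4},\qquad\Gamma=2\sum_{k=1}^4(t_k-\tau)^2.$$

**Proposition 2.** *Under (8), the following kernels are admissible:*
$$W_A=e^{-\Gamma}\,\Pi E\Big(1+\frac{2(x-\epsilon)(x'-\epsilon)}{5\bar\tau^2}\Big),\qquad W_B=\Pi\Big(E+\frac\eta{1-\eta}\bar E\Big),$$
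$$W_{C,k}=\Pi\Big(E+\frac{x_k}3\bar E\Big)\qquad(k=1,\dots,4).$$

Appendix B contains the proof. The first kernel accounts for the overlaps (6), and the others absorb the overlaps (7).

**Proposition 3.** *Under (5) and (8), the kernel $e^{-\Gamma}\,\Pi\,|\langle\phi_{vx},\phi_{v'x'}\rangle|^2$ is admissible for every $y$.*

*Proof.* It suffices to find $\kappa_0,\kappa_1\ge0$ such that the right side of (7) is at most $\kappa_0+\kappa_1\sum_kx_k$, and
$$\tfrac52\bar\tau^2r+\frac{1-\eta}\eta\kappa_0+12\kappa_1\le1.\tag{9}$$
Indeed, give $W_A$ the weight $\frac52\bar\tau^2r$, each $W_{C,k}$ the weight $3\kappa_1$, and $W_B$ the remaining weight. By (6), (7) and $e^{-\Gamma}\le1$, this convex combination dominates our kernel. In both cases below we use $(1-\eta)/\eta\le1.11\,\bar\tau/\tau$.

*Case $\mu\le\tau/(5\bar\tau^2)$.* We have $\mu\le\frac25$, $1-2\epsilon=(1-2\tau)^2$ and $\bar\epsilon=\bar\tau-\tau(1-2\tau)$. Hence $\mu\epsilon\bar\epsilon\le\frac25\tau^2$, so $\zeta\le\tau(1-2\tau)$ and $2\bar\epsilon+\zeta\le2\bar\tau$.

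We may therefore take $\kappa_0=4\mu\bar\tau^2\le0.8\tau$ and $\kappa_1=0$. The first term of (9) is at most $\tau+\frac12\tau\mu(1-2\tau)^4\le\tau+0.1\bar\tau$. The second is at most $0.888\bar\tau$. So (9) holds.

*Case $\mu\le\frac1{36}$.* Now $\zeta\le\frac14\sqrt\epsilon$. The bracket in (7) is an affine function of the integer $x+x'\in\{0,1,2\}$. At the two endpoints its square satisfies
$$(2\epsilon+\zeta)^2\le(\sqrt2+\tfrac14)^2\epsilon\le5.6\tau,\qquad(2\bar\epsilon+\zeta)^2\le(2+\tfrac1{128})^2\le4.04 .$$
By convexity and $x+x'\le\sum_kx_k$, we may take $\kappa_0=5.6\mu\tau$ and $\kappa_1=2.02\mu$. The left side of (9) is then at most $(5.07+6.22+24.24)\mu<1$. ∎

### D. Combining the bounds

Fix a code, and put
$$\tau_{ji}=\Pr[X_{ji}=1],\qquad d_{ji}=\tau_{ji}-\tau,\qquad t_{ji}=\tau+\tfrac\tau{10}d_{ji}.$$
The $t_{ji}$ satisfy (8). Let $p_{ji}$ be the Bernoulli$(t_{ji})$ law. Since the senders are independent, $\epsilon_i:=\Pr[X_{1i}\oplus X_{2i}=1]$ satisfies
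$$\epsilon_i-\epsilon=(1-2\tau)(d_{1i}+d_{2i})-2d_{1i}d_{2i}.\tag{10}$$

For each message pair, apply Lemma 1 to the mixture over $(v_1^n,x_1^n,v_2^n,x_2^n)$, with
$$K=\sum_i\Big(-\log\omega_{v_i}+\tfrac12\log p_{1i}(x_{1i})+\tfrac12\log p_{2i}(x_{2i})\Big).$$
The $i$th term acts on qubit $i$.

*Bound on $Z$.* Let $f_j$ be the law of $(V_j^n,X_j^n)$ given the message. The double sum in Lemma 1 is the form of Defn. 2 evaluated at $(f_1,f_2,f_1,f_2)$. Its kernel in coordinate $i$ is $\Pi|\langle\phi_{vx},\phi_{v'x'}\rangle|^2$, with parameters $(t_{1i},t_{2i},t_{1i},t_{2i})$. Prop. 3 gives
$$\log Z\le-n\log2+4\sum_{i,j}(t_{ji}-\tau)^2\le-n\log2+0.01\sum_{i,j}d_{ji}^2.\tag{11}$$

*Mean of $K$.* We now also average over the messages. The function
$$u\mapsto-\operatorname{tr}\big[(\bar u\,\psi_{v0}\psi_{v0}^\dagger+u\,\psi_{v1}\psi_{v1}^\dagger)\log\omega_v\big]$$
is affine and, by (2), does not depend on $v$. It dominates $\varphi$ and equals it at $\epsilon$, so it is the tangent there. The terms $-\log\omega_{v_i}$ thus contribute
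$$\sum_i\big[\varphi(\epsilon)+\varphi'(\epsilon)(\epsilon_i-\epsilon)\big].\tag{12}$$
For the scalar terms,
$$-\mathbb E\log p_{ji}(X_{ji})=h(\tau)+h'(\tau)d_{ji}-\int_\tau^{t_{ji}}\frac{\tau_{ji}-u}{u\bar u}\,du\le h(\tau)+h'(\tau)d_{ji}-0.088\,d_{ji}^2.\tag{13}$$
The inequality holds because $u\bar u\le1.1\tau$ on the range of integration, while the numerator integrates to $\frac\tau{10}(1-\frac\tau{20})d_{ji}^2$.

*The rate.* By (3) and concavity, $H(Y^n)\le\sum_i[\chi(\epsilon)+\chi'(\epsilon)(\epsilon_i-\epsilon)]$. Together with (11)–(13), this gives
$$I(M_1M_2;Y^n)\le nF(\tau)+\sum_i\Big[\alpha'(\epsilon)(\epsilon_i-\epsilon)+\tfrac12h'(\tau)(d_{1i}+d_{2i})-0.034(d_{1i}^2+d_{2i}^2)\Big].$$
Substitute (10). Since $|\alpha'(\epsilon)|\le\frac1{36}<0.034$, the quadratic terms have a nonpositive sum. Therefore
$$I(M_1M_2;Y^n)\le nF(\tau)+\Lambda\sum_{i,j}d_{ji},\qquad\Lambda=\tfrac12h'(\tau)+(1-2\tau)\alpha'(\epsilon).$$
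We have $\Lambda\ge0$, because $\frac12h'(\tau)=\operatorname{artanh}(1-2\tau)\ge1-2\tau$. The cost constraints give $\sum_{i,j}d_{ji}\le o(n)$. Now (4) proves Thm. 1. ∎

**Remark 1 (range of costs).** Condition (5) holds whenever $1000\sin^2\theta\le\tau\le\frac12$. In that case $\mu^2\le1/(2000\bar\tau\bar\epsilon)$. For $\tau\le0.13$, this is below $36^{-2}$. For $\tau\ge0.13$, it is at most $1/(1000\bar\tau)\le\tau^2/(25\bar\tau^4)$.

In the other direction, the sum capacity exceeds $F(\tau)$ whenever $0<\tau\le\frac1{12}\sin^2\theta$. To see this, put $\epsilon_2=(2\tau)*(2\tau)\in[\epsilon,2\epsilon]$. Then $\chi(\epsilon_2)\ge\chi(\epsilon)$ and $\varphi(\epsilon_2)\le2\varphi(\epsilon)$. Also $2h(\tau)-h(2\tau)=D(0\|\tau)+D(2\tau\|\tau)\le2\tau/\bar\tau$, where $D$ is the binary divergence. By Pinsker's inequality,
$$2F(\tau)-F(2\tau)\le\frac{2\tau}{\bar\tau}+\chi(\epsilon)-\log 2\le\frac{2\tau}{\bar\tau}-\tfrac12(1-2\tau)^4\sin^2\theta<0.$$
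So time sharing with silence, as used in [1], does better than $F(\tau)$.

## V. Large Costs and Large Angles

Let $\vartheta=\min\{\theta,\frac\pi2-\theta\}$ and $\lambda_0=\sin^2\frac\vartheta2$. Up to signs and a fixed orthogonal map, the basis selected by $s=s_1\oplus s_2$ consists of
$$\xi_{s0}=\big(\sqrt{\bar\lambda_0},\ (-1)^s\sqrt{\lambda_0}\big),\qquad\xi_{s1}=\big(-(-1)^s\sqrt{\lambda_0},\ \sqrt{\bar\lambda_0}\big).$$

**Proposition 4.** *Choose one vector from each of the $2^n$ product bases, in any way, and let $\rho$ be their uniform mixture. If $\lambda\in(0,1)$ satisfies $\frac{\lambda_0}{\bar\lambda_0}\sqrt{\bar\lambda/\lambda}\le3-2\sqrt2$, then*
$$\frac1nH(\rho)\ge h(\lambda_0)+D(\lambda_0\|\lambda)-\log\Big(1+\frac{(\lambda-\lambda_0)^2}{\lambda\bar\lambda}\Big).\tag{14}$$
*In particular, $H(\rho)\ge nh(\lambda_0)$ if $\sin\vartheta\le\frac13$.*

*Proof.* Apply Corollary 1 with $K=-\log\operatorname{diag}(\bar\lambda,\lambda)$ for $\xi_{s0}$, and $K=-\log\operatorname{diag}(\lambda,\bar\lambda)$ for $\xi_{s1}$. In each vector, the mean of $K$ is $h(\lambda_0)+D(\lambda_0\|\lambda)$.

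The transformed vectors are $(a,(-1)^sb)$ and $(-(-1)^sb,a)$, where $|a|^2=\bar\lambda_0/\sqrt{\bar\lambda}$ and $|b|^2=\lambda_0/\sqrt\lambda$. For equal states, their overlaps have modulus at most $|a|^2+|b|^2$. For unequal states, the modulus is either $|a|^2-|b|^2$ or at most $2|ab|$. The hypothesis says that $2|ab|\le|a|^2-|b|^2$.

The expectation under the logarithm in Corollary 1 is therefore at most
$$|a|^4+|b|^4=1+\frac{(\lambda-\lambda_0)^2}{\lambda\bar\lambda}.$$
For $\lambda=\lambda_0$, the hypothesis reads $\tan\frac\vartheta2\le3-2\sqrt2$, which is $\sin\vartheta\le\frac13$. ∎

Given $(M_1,M_2,S_2^n)$, the output of any code is a mixture of this kind. Hence the right side of (14) is a lower bound on $\frac1nH(Y^n|M_1M_2S_2^n)$. By concavity, it is also a lower bound on $\frac1nH(Y^n|M_1M_2)$.

**Theorem 2.** *Let $\tau_1,\tau_2\ge\frac12$.*

*(a) If $\sin\theta\le\frac13$, then $\mathscr C(\tau_1,\tau_2)$ is the set of nonnegative pairs with*
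$$R_1+R_2\le F(\tfrac12)=\log2-\tilde h(\cos\theta).$$

*(b) If $\theta=\pi/8$, the sum capacity is at least $F(\frac12)\approx0.7667$ bit and exceeds it by less than $0.0022$ bit.*

*Proof.* Sec. IV-A gives achievability. For (a), combine (4), $H(Y^n)\le n\log2$ and Prop. 4.

For (b), we have $\lambda_0=0.0380602\ldots$. Take $\lambda=0.0506$. The left side of the hypothesis of Prop. 4 is below $0.1714<3-2\sqrt2$. In (14), the divergence exceeds $0.00178$ and the logarithm is below $0.00327$. The gap is thus below $0.0015$ nat, which is below $0.0022$ bit. ∎

**Theorem 3.** *Let $\cos\theta\le\frac13$ and $\tau_1,\tau_2\ge0$. Then $\mathscr C(\tau_1,\tau_2)$ is the set of nonnegative pairs such that*
$$R_j\le\mathbb E\chi(T_j)-\chi(0)\quad(j=1,2),\qquad R_1+R_2\le\mathbb E\chi(T_1*T_2)-\chi(0)$$
*for some finitely supported random pair $(T_1,T_2)\in[0,1]^2$ with $\mathbb ET_j\le\tau_j$.*

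*Proof.* Let the senders ignore the states, and let the receiver measure $U$ on every qubit. By (2), the result is the classical channel $X_1\oplus X_2\oplus N$, with $N$ Bernoulli$(\frac{1-\sin\theta}2)$. The stated region is its capacity region under the costs [16, Ch. 4].

For the converse, note that $\sin\vartheta\le\frac13$ and $h(\lambda_0)=\chi(0)$. Put $\tau_{ji}=\Pr[X_{ji}=1]$. By (3), (4) and Prop. 4,
$$n(R_1+R_2)\le\sum_i\chi(\tau_{1i}*\tau_{2i})-n\chi(0)+o(n).$$
Given $(M_2,S_2^n)$, the second input is fixed. Since $\chi(u)=\chi(\bar u)$, we obtain in the same way
$$nR_1\le I(M_1;Y^n|M_2S_2^n)+o(n)\le\sum_i\chi(\tau_{1i})-n\chi(0)+o(n).$$
The bound on $R_2$ is symmetric.

Let $(T_1,T_2)$ have the empirical law of $(\tau_{1i},\tau_{2i})$. The five expectations in the statement range over the convex hull of a compact set, which is compact. Passing to a convergent subsequence finishes the proof. ∎

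## Appendix A. Proof of Prop. 1

By (5), $\mu\le\frac25$ and $\sin\theta\le\frac15$. Put $\delta=\mu\epsilon\bar\epsilon$, $\pi_0=\bar\epsilon$ and $\pi_1=\epsilon$. The eigenvalues $\lambda_\pm$ of $\omega_0$ have sum $1$ and product $\delta^2$. Their difference is $\Delta=\sqrt{1-4\delta^2}\ge\cos\theta>0.97$.

A real singular value decomposition gives
$$\sqrt{\pi_x}\,\psi_{0x}=\sum_\pm\sqrt{\lambda_\pm}\,w_\pm(x)e_\pm,\qquad\sqrt{\pi_x}\,\phi_{0x}=\sum_\pm\lambda_\pm^{(1-\mathrm iy)/4}w_\pm(x)e_\pm,$$
where $e_\pm$ are orthonormal, $w_+=(\cos\gamma,\sin\gamma)$ and $w_-=(-\sin\gamma,\cos\gamma)$. From $\langle\psi_{00},\psi_{01}\rangle=\cos\theta$ we get
$$0\le\sin\gamma\cos\gamma=\sqrt{\epsilon\bar\epsilon}\,\cos\theta/\Delta\le\sqrt{\epsilon\bar\epsilon}.\tag{15}$$
Also $\phi_{1x}=U\phi_{0x}$.

*Proof of (6).* The symmetric kernel $k(x,x')=|\langle\psi_{0x},\omega_0^{-1/2}\psi_{0x'}\rangle|^2$ satisfies $\sum_{x'}\pi_{x'}k(x,x')=1$. It therefore has the form (6) for some $r$. By (15),
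$$k(0,1)=\frac{\cos^2\theta}{(\sqrt{\lambda_+}+\sqrt{\lambda_-})^2}=\frac{\cos^2\theta}{1+2\delta}.$$
Solving for $r$ gives
$$r=\frac{\mu(2+\mu)}{1+2\delta}=2\mu+\frac{\mu^2(1-2\epsilon)^2}{1+2\delta}.$$

*Proof of (7).* Expand $\langle\phi_{0x},U\phi_{0x'}\rangle$ in the basis $e_\pm$. The off-diagonal entries of $U$ contribute at most
$$\sqrt\delta\ \frac{|w_+(x)w_-(x')|+|w_-(x)w_+(x')|}{\sqrt{\pi_x\pi_{x'}}}.$$
For $x\ne x'$, this equals $\sqrt\mu$. For $x=x'$, it is at most $2\sqrt\mu\,|x-\epsilon|$ by (15).

Since $U$ is traceless and $\operatorname{tr}(\omega_0U)=-(1-2\epsilon)\sin\theta$, its diagonal entries have modulus $(1-2\epsilon)\sin\theta/\Delta$. By (6), $\|\phi_{0x}\|^2\le\sqrt{1+r}\le1+\mu\le1.4$. The diagonal entries thus contribute at most $\frac32(1-2\epsilon)\sin\theta=\sqrt\mu\,\zeta$. Adding the two contributions gives (7).

*Bound on $\alpha'$.* The function $L(u)=\operatorname{artanh}(u)/u$ is increasing on $[0,1)$ and is at most $(1-u^2)^{-1/2}$. Differentiation gives
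$$\chi'(\epsilon)=2(1-2\epsilon)\sin^2\theta\;L\big((1-2\epsilon)\sin\theta\big),\qquad\varphi'(\epsilon)=2(1-2\epsilon)\sin^2\theta\;L(\Delta).$$
Hence $0\le\chi'(\epsilon)\le\varphi'(\epsilon)\le(1-2\epsilon)\mu$. This settles the case $\mu\le\frac1{36}$. If $\mu\le\tau/(5\bar\tau^2)$, then $(1-2\epsilon)\mu\le\tau(1-2\tau)/5\le\frac1{40}$. ∎

## Appendix B. Proof of Prop. 2

Let $J$ be contractive on $\mathcal A^n$. Let $f_1,\dots,f_4\ge0$ be functions on $\mathcal A^{n+1}$ of norm $1$. The *value* of $W$ is the form of $J\otimes W$ at these functions. We must show that each value is at most $1$.

We use Young's inequality on $\mathbb F_2$:
$$\sum_{v_1\oplus\cdots\oplus v_4=0}\ \prod_ky_k(v_k)\le\prod_k\|y_k\|_{4/3}\qquad(y_k\ge0).\tag{16}$$
It follows from Hölder's inequality on writing the summand as $\prod_k\big(\prod_{l\ne k}y_l^{4/3}\big)^{1/4}$.

Write $f_{vx}$ for the restriction of $f$ to last letter $(v,x)$. For $\beta:\{0,1\}\to[0,\infty)$, put
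$$P(f,\beta)=\sum_v\Big\|\sum_x\beta(x)f_{vx}\Big\|^{4/3},\qquad Q(f,\beta)=\Big\|\sum_{v,x}\beta(x)f_{vx}\Big\|^{4/3}.$$
Multilinearity, the contractivity of $J$ and (16) give
$$\operatorname{value}\Big(E\prod_k\beta_k(x_k)\Big)\le\prod_kP(f_k,\beta_k)^{3/4},\qquad\operatorname{value}\Big(\prod_k\beta_k(x_k)\Big)\le\prod_kQ(f_k,\beta_k)^{3/4}.\tag{17}$$

**Lemma 2.** *Let $N(P,Q)=(c_1P^j+c_2Q^j)^{1/j}$, with $c_1,c_2\ge0$ and $j\ge1$. Suppose that*

*(i) $N\big((\beta\cdot g)^{4/3},(\beta'\cdot g)^{4/3}\big)\le g_0^{4/3}+g_1^{4/3}$ for all $g\in[0,\infty)^2$, and*

*(ii) $N\big(\beta(x)^{4/3},\,2^{1/3}\beta'(x)^{4/3}\big)\le1$ for $x=0,1$.*

*Then $N\big(P(f,\beta),Q(f,\beta')\big)\le\|f\|^{4/3}$ for every $f\ge0$.*

*Proof.* Put $g_{vx}=f_{vx}^\sharp(s^n)$. The quantities $P$, $Q$ and $\|f\|^{4/3}$ are the sums over $s^n$ of, respectively,
$$\sum_v\Big(\sum_x\beta(x)g_{vx}\Big)^{4/3},\qquad\Big(\sum_{v,x}\beta'(x)g_{vx}\Big)^{4/3},\qquad(g_{00}+g_{11})^{4/3}+(g_{01}+g_{10})^{4/3}.$$
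By Minkowski's inequality, it suffices to treat a single $s^n$.

Fix $g_{00}+g_{11}$ and $g_{01}+g_{10}$. Then $g$ ranges over a rectangle, and the left side of the claim is convex in $g$. At each vertex, $g$ is supported on a single value of $v$ or on a single value of $x$. The first case is (i). The second follows from (ii) and $(a+b)^{4/3}\le2^{1/3}(a^{4/3}+b^{4/3})$. ∎

Let $P_k=P(f_k,p_k^{1/4})$ and $Q_k=Q(f_k,p_k^{1/4})$. For $\beta=\beta'=p_k^{1/4}$ and $c_1+c_2=1$, condition (i) is Hölder's inequality. Since $p_k\le1-\eta$, Lemma 2 shows that, for $\kappa\in[0,1]$,
$$\bar\kappa P_k^j+\kappa Q_k^j\le1\quad\text{whenever}\quad(1-\eta)^{j/3}(\bar\kappa+2^{j/3}\kappa)\le1.\tag{18}$$

*Bound for $W_B$.* With $\kappa=\eta/(1-\eta)$, we have $W_B=\bar\kappa\Pi E+\kappa\Pi$. By (17) and Hölder's inequality, its value is at most $\prod_k(\bar\kappa P_k^3+\kappa Q_k^3)^{1/4}$. Since $(1-\eta)(1+\kappa)=1$, (18) with $j=3$ bounds this by $1$.

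*Bound for $W_{C,k}$.* By symmetry, take $k=1$. Then $W_{C,1}=(1-\frac{x_1}3)\Pi E+\frac{x_1}3\Pi$. Put
$$\kappa=t_1/3,\qquad\beta(x)=(1-\tfrac x3)p_1(x)^{1/4},\qquad\beta'(x)=\tfrac x3\,p_1(x)^{1/4}.$$
By (17) and Hölder's inequality with exponents $(\frac43,12,12,12)$, the value is at most
$$\Big[\bar\kappa^{-1/3}P(f_1,\beta)+\kappa^{-1/3}Q(f_1,\beta')\Big]^{3/4}\prod_{k=2}^4\big[\bar\kappa P_k^9+\kappa Q_k^9\big]^{1/12}.$$
We have $7\kappa\le3\eta$, so $(1-\eta)^3(1+7\kappa)\le1$. By (18) with $j=9$, the last three brackets are at most $1$.

For the first bracket, we apply Lemma 2 with $j=1$. For any weight $w\ge0$, Hölder's inequality gives
$$\Big(\sum_xw(x)p_1(x)^{1/4}g_x\Big)^{4/3}\le\Big(\sum_xw(x)p_1(x)\Big)^{1/3}\sum_xw(x)g_x^{4/3}.$$
The weights $1-\frac x3$ and $\frac x3$ have means $\bar\kappa$ and $\kappa$ under $p_1$, and they sum to $1$. This proves (i).

In (ii), the left side for $x=0$ is $(\bar t_1/\bar\kappa)^{1/3}\le1$. For $x=1$, using $t_1\le0.525$, it is
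$$(t_1/\bar\kappa)^{1/3}(2/3)^{4/3}+2^{1/3}/3<0.51+0.42<1 .$$

*Bound for $W_A$.* This kernel is nonnegative. Fix $v_1,\dots,v_4$ with zero sum, and put $y_k(x)=\|(f_k)_{v_kx}\|$. Write $p_k^{1/4}y_k$ as a constant $c_k$ times the Bernoulli$(q_k)$ law. By the contractivity of $J$, these $v_k$ contribute at most
$$e^{-\Gamma}\Big(1+\frac{2(q_1*q_2-\epsilon)(q_3*q_4-\epsilon)}{5\bar\tau^2}\Big)\prod_kc_k.\tag{19}$$
We have
$$q_1*q_2-\epsilon=(q_1-\tau)(\bar\tau-q_2)+(q_2-\tau)(\bar\tau-q_1),$$
and $|\bar\tau-q_k|\le\bar\tau$. The same identity holds for $q_3,q_4$. So the bracket in (19) is at most
$$1+\tfrac25\sum_k(q_k-\tau)^2\le\exp\Big(\tfrac12\sum_k(q_k-t_k)^2+\Gamma\Big),$$
where we used $(a+b)^2\le\frac54a^2+5b^2$.

By Jensen's and Pinsker's inequalities,
$$\|y_k\|_{4/3}\ge c_k\,e^{D(q_k\|t_k)/4}\ge c_k\,e^{(q_k-t_k)^2/2}.$$
Hence (19) is at most $\prod_k\|y_k\|_{4/3}$. Finally, sum over the $v_k$ using (16) and $\sum_{v,x}\|f_{vx}\|^{4/3}\le\|f\|^{4/3}$. The value is at most $1$. ∎
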